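\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{The quantum query complexity of entropy estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

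\begin{document}
\maketitle

\begin{abstract}
Estimating entropy is one of the basic tasks of distributional property testing. We show that, given coherent access to a process that samples from a distribution on $n$ elements, $\Theta(\sqrt{n/\eps}+\log(n)/\eps)$ queries are necessary and sufficient to estimate its Shannon entropy within $\eps$. For the von Neumann entropy of an $n$-dimensional density operator we give an algorithm with $O(n/\sqrt{\eps}+\log(n)/\eps)$ queries, which is optimal up to a factor $O(\log^2 n)$. These results improve the bounds $\Ot(\sqrt n/\eps^{1.5})$ and $\Ot(n/\eps^{1.5})$ of Gily\'en and Li, as well as the best later bounds $\Ot(\sqrt n/\eps)$ and $\Ot(n/\eps)$. They also disprove a claimed $\Omega(\sqrt n/\eps)$ lower bound. Both algorithms come from one explicit solution to the adversary bound, built from a Gaussian kernel. Our lower bound uses two priors whose characteristic functions agree on an interval.
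\end{abstract}

\section{Introduction}

The entropy of a source measures how far its output can be compressed, and the entropy of a reduced quantum state measures entanglement. How much access to the source is needed to estimate it is a central question of distributional property testing.

With independent samples the answer is known. For a distribution on $[n]=\{1,\dots,n\}$ and additive error $\eps$, it is $\Theta\big(\frac{n}{\eps\log n}+\frac{\log^2 n}{\eps^2}\big)$ \citep{JVHW,WY}. The factor $n$ and the factor $1/\eps^2$ occur in different terms of this sum.

\citet{GL} studied quantum algorithms that can run the sampling process coherently. They estimated the Shannon entropy with $\Ot(\sqrt n/\eps^{1.5})$ queries and the von Neumann entropy with $\Ot(n/\eps^{1.5})$ queries, and asked whether the latter task requires $\Omega(n/\eps)$. Their bounds have since been lowered to $\Ot(\sqrt n/\eps)$ \citep{SJ} and $\Ot(n/\eps)$ \citep{HLZWZ}. In these bounds the dimension factor still multiplies the full cost $1/\eps$ of amplitude estimation. In this paper we give a positive answer to the question:
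\begin{quote}
\emph{Is there a nearly quadratic quantum speed-up for entropy estimation in the dimension and the precision simultaneously?}
\end{quote}

\subsection{Problem statements}

All logarithms are natural, and $n\ge2$. We identify a distribution $p$ on $[n]$ with the diagonal density operator $\sum_i p_i\ket i\bra i$.

\paragraph{Input models.} We use two of the models of \citet{GL}. The algorithms work in the first.

\begin{definition}[Purified query-access]\label{def:pur}
Let $\cH=\cH_A\otimes\C^n$ be a known finite-dimensional space. A unitary $U$ on $\cH$ gives purified query-access to $\rho$ if $\ket\psi=U\ket0$ satisfies $\Tr_A\ket\psi\bra\psi=\rho$. A query is one use of $U$ or $U^\dagger$.
\end{definition}

Complexities are taken in the worst case over $\cH_A$ and $U$. Our algorithms use one copy of $\ket\psi$ and the controlled reflection $O_\psi=I-2\ket\psi\bra\psi=U(I-2\ket0\bra0)U^\dagger$. Each reflection costs two queries and needs no controlled access to $U$. We prove the lower bound in the second model.

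\begin{definition}[Discrete query-access]\label{def:disc}
The input is a string $y\in[n]^S$, accessed by standard quantum queries $\ket{s}\ket0\mapsto\ket s\ket{y_s}$. It represents the distribution $p_i=|\{s:y_s=i\}|/S$.
\end{definition}

Querying a uniform superposition of positions prepares a purification of $p$. Hence upper bounds pass from the first model to the second, and lower bounds pass the other way.

\paragraph{Estimation problems.} The same definition covers the classical and the quantum case.

\begin{definition}[Entropy estimation]
An algorithm estimates a quantity within $\eps$ if on every allowed input its output has additive error at most $\eps$ with probability at least $2/3$. Entropy estimation is this task for $H(\rho)=-\Tr[\rho\log\rho]$.
\end{definition}

\subsection{Contributions}

We prove the following bounds. Table~\ref{tab} compares the first two with earlier work.
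\begin{itemize}
\item Shannon entropy estimation has query complexity $\Theta\big(\sqrt{n/\eps}+\log(n)/\eps\big)$ in both models, for every $n$ and every $\eps$ below an absolute constant (Theorems~\ref{thm:shannon} and~\ref{thm:lower}).
\item Von Neumann entropy estimation takes $O\big(n/\sqrt\eps+\log(n)/\eps\big)$ queries (Theorem~\ref{thm:vn}). This matches known lower bounds up to a factor $O(\log^2n)$, and answers the question of \citet{GL} in the negative.
\item The Tsallis entropy of fixed order $\alpha\in(0,1)$ of a distribution can be estimated with $O\big((n/\eps)^{1/(2\alpha)}+n^{1-\alpha}/\eps\big)$ queries (Corollary~\ref{cor:tsallis}). This closes the polynomial gap left by \citet{GXL} for $\alpha>1/2$.
\end{itemize}
These are bounds on queries only. The algorithms of Gily\'en and Li are also gate-efficient, and we make no such claim for ours.

\begin{table}[ht]
\centering
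\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l||c|c|}
\hline
 & Shannon entropy & von Neumann entropy\\\hline\hline
\citet{GL} & $\Ot(\sqrt n/\eps^{1.5})$ & $\Ot(n/\eps^{1.5})$\\\hline
Best earlier upper bound & $\Ot(\sqrt n/\eps)$ \citep{SJ} & $\Ot(n/\eps)$ \citep{HLZWZ}\\\hline
Lower bound from sampling & $\Omega\big(\sqrt{\frac{n}{\eps\log n}}+\frac{\log n}\eps\big)$ \citep{CWZ} & $\Omega\big(\frac{n}{\sqrt\eps\log^2n}+\frac{\log n}\eps\big)$, see \eqref{eq:vnlower}\\\hline
This paper & $\boldsymbol{\Theta\big(\sqrt{n/\eps}+\log(n)/\eps\big)}$ & $\boldsymbol{O\big(n/\sqrt\eps+\log(n)/\eps\big)}$\\\hline
\end{tabular}}
\caption{Query complexity with purified access. At small constant precision the Shannon entropy takes $\Theta(\sqrt n)$ queries, so the logarithmic saving in the sample complexity $\Theta(n/\log n)$ has no counterpart for queries.}
\label{tab}
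\end{table}

\subsection{Techniques}

To estimate $H(p)$ it is enough to produce the phase $e^{\ii tH(p)}$ for $t=O(1/\eps)$. The adversary bound reduces this task to factorizing a matrix indexed by pairs of inputs. We outline the factorization for distributions.

\paragraph{Working with a Gaussian kernel.}
Write $H(q)-H(p)=\sum_i(q_i-p_i)\,m(p_i,q_i)$, where $m$ is the divided difference of $-x\log x$. If the coefficients $m(p_i,q_i)$ were fixed numbers, this would be mean estimation, and the cost would be $t$ times their root mean square, as in \citet{KO}. The difficulty is that they depend on both inputs.

We therefore first prepare auxiliary states whose overlap for the inputs $p$ and $q$ is $e^{-\kappa D/2}$, where $D=\sum_i(p_i-q_i)^2/(p_i+q_i)$ and $\kappa$ is a parameter. In the presence of this factor, Gaussian integration by parts replaces $m(p_i,q_i)$ by $m(q_i,q_i)$ plus a noise term of variance $O(1/(\kappa q_i))$. Neither depends on $p$. Their root mean squares under $q$ are $O(\log n)$ and $O(\sqrt{n/\kappa})$. The same identity bounds the cost of increasing $\kappa$, so it also prepares the auxiliary states.

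\paragraph{General recipe.}
The factorization has three parts, which correspond to the following steps.
\begin{enumerate}
\item Prepare the auxiliary state, at cost $O(\sqrt{n\kappa})$.
\item Apply the phase, at cost $O(t\log n+t\sqrt{n/\kappa})$.
\item Erase the auxiliary state, at cost $O(\sqrt{n\kappa})$.
\end{enumerate}
We take $\kappa=t$. For density operators the noise is a Gaussian Hermitian matrix. This multiplies its variance by $n$ and changes nothing else.

\paragraph{The lower bound.}
We parametrize $p$ by $n-1$ angles, so that the acceptance probability of a $T$-query algorithm has frequency at most $4T$ in each angle. We then draw the angles from one of two laws of width $O(1/T)$ that agree at all these frequencies. The algorithm cannot tell the two cases apart, although their entropies differ by $\Omega(n/T^2)$.

\subsection{Related works on entropy estimation}

\paragraph{Algorithms using samples.}
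\citet{VV} showed that $\Theta(n/\log n)$ samples are necessary and sufficient for the Shannon entropy at constant precision. \citet{JVHW} and \citet{WY} found the dependence on $\eps$, with lower bounds based on moment matching. The sample complexity of the von Neumann entropy was determined by \citet{Wang} and \citet{CGW}. Sample lower bounds give query lower bounds through the simulation of \citet{TWZ}; see \citet{CWZ}.

\paragraph{Algorithms using queries.}
For the Shannon entropy, \citet{LW} used $\Ot(\sqrt n/\eps^2)$ queries, and \citet{BKT} proved a $\widetilde\Omega(\sqrt n)$ lower bound. The bound $\Ot(\sqrt n/\eps)$ of \citet{SJ} also follows from the multi-level framework of \citet{CGLWW}. \citet{HLZWZ} estimate the von Neumann entropy of a state of rank at most $r$ with $\Ot(r/\eps)$ queries in any dimension. The rank-dependent form of our Theorem~\ref{thm:vn} improves this when $\eps<r/n$.

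\citet[Theorem~6]{SJ} also state an $\Omega(\sqrt n/\eps)$ lower bound, which contradicts Theorem~\ref{thm:shannon}. Their instances place a distribution $p$ on a known part of total mass $\Theta(1/k)$, where $k=\Theta(1/\eps)$, and encode its probabilities as Hamming weights of $k$-bit strings. Their proof charges $\Omega(k)$ queries for evaluating a weight. However, the average weight is constant, and amplitude amplification gives access to $p$ with $O(\sqrt k)$ queries. Those instances can therefore be solved with $\Ot(\sqrt{nk})$ queries. Their upper bound is unaffected.

\paragraph{Sources of our tools.}
The adversary bound for state conversion is due to \citet{LMRSS}. It was extended to unitary oracles by \citet{Bel15} and applied to distinguishing two distributions by \citet{Bel19}. The quantity $D$ is the triangular discrimination, and its matrix version is a quasi-entropy in the sense of \citet{Petz}. We represent the Gaussian kernel by random phases as in \citet{RR}; related phase states appear in multidimensional amplitude estimation \citep{vA}. Our lower bound applies the polynomial method \citep{BBCMW} to strings with independent entries, as in \citet{Zha}. \citet{KMSS} also derive quantum lower bounds from moment matching. The fact that distinct characteristic functions can agree on an interval is classical \citep[Chapter~XV]{Fel}.

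\subsection{Organization of the paper}

Section~\ref{sec:prelim} reduces estimation to a matrix factorization. Section~\ref{sec:upper} constructs the factorization and proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:open} lists open questions. Appendices~\ref{app:conv}, \ref{app:priors} and~\ref{app:tsallis} contain the state conversion algorithm, the two priors, and the corollary on Tsallis entropy.

\section{Preliminaries}\label{sec:prelim}

\subsection{The adversary bound for state conversion}

Let $\cX$ be a finite set of unit vectors in $\cH$. For $\psi,\varphi\in\cX$ put $\Delta_{\psi\varphi}=\ket\varphi\bra\varphi-\ket\psi\bra\psi$. \emph{Products and exponentials of matrices indexed by $\cX\times\cX$ are always taken entrywise.}

\begin{definition}[Relative $\gamma_2$-norm]
For $M\in\C^{\cX\times\cX}$, let $\gamma(M)$ be the infimum of $\max_\psi\|u_\psi\|\cdot\max_\varphi\|v_\varphi\|$ over Hilbert spaces $\cW$ and vectors $u_\psi,v_\varphi\in\cH\otimes\cW$ with
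\[
M(\psi,\varphi)=\langle u_\psi,(\Delta_{\psi\varphi}\otimes I)v_\varphi\rangle\qquad\text{for all }\psi,\varphi\in\cX .
\]
If no such vectors exist, $\gamma(M)=\infty$.
\end{definition}

We use three standard properties.
\begin{enumerate}
\item[(a)] The matrices with finite $\gamma$ form a subspace on which $\gamma$ is a seminorm. To see this, rescale each factorization so that its two maxima agree, and take direct sums. The subspace is finite-dimensional, so the triangle inequality extends to integrals.
\item[(b)] $\gamma(M^\dagger)=\gamma(M)$. Replace $(u,v)$ by $(-v,u)$.
\item[(c)] $\gamma(MG)\le\gamma(M)$ if $G$ is a Gram matrix of unit vectors. Tensor these vectors onto $u$ and $v$.
\end{enumerate}

\begin{theorem}[\citealp{LMRSS,Bel15,BY}]\label{thm:conv}
Let $\xi_\psi,\tau_\psi$, for $\psi\in\cX$, be unit vectors in a finite-dimensional space $\cK$, and let $C,\eta>0$. Suppose that $M(\psi,\varphi)=\langle\xi_\psi,\xi_\varphi\rangle-\langle\tau_\psi,\tau_\varphi\rangle$ satisfies $\gamma(M)\le C$. Then one circuit with $\lceil4C/\eta^2\rceil$ controlled uses of $O_\psi$ maps $\xi_\psi$ to within distance $\eta$ of $\tau_\psi$ for every $\psi\in\cX$, where both vectors are tensored with a fixed ancilla state.
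\end{theorem}

Appendix~\ref{app:conv} gives the short proof of this form of the theorem.

\subsection{Phase estimation}

\begin{lemma}\label{lem:phase}
Let $F$ be a continuous real function on the unit sphere of $\cH$, and let $\cS$ be a subset of this sphere. Suppose that for every finite $\cX\subseteq\cS$ and every $t\in[0,4\pi/\eps]$, the matrix
\[
R_t(\psi,\varphi)=\langle\psi|\varphi\rangle\big(1-e^{\ii t(F(\varphi)-F(\psi))}\big)
\]
has $\gamma(R_t)\le C$. Then $F$ can be estimated within $\eps$ on $\cS$ using $O(1+C)$ queries.
\end{lemma}

\begin{proof}
We may assume $C\ge1$. Put $K=4\pi/\eps$, choose an integer $L\ge8$ with $K\max|F|/(2\pi)\le L/4$, and let
\[
\xi_\psi=\ket\psi\ket0,\qquad \tau_\psi=\ket\psi\otimes\frac1{\sqrt L}\sum_{k=0}^{L-1}e^{\ii kKF(\psi)/L}\ket k .
\]
Measure the second register of $\tau_\psi$ in the Fourier basis, and read the outcome as an integer $j\in(-L/2,L/2]$. With probability at least $8/\pi^2$ we have $|j-KF(\psi)/(2\pi)|\le1$ \citep[Theorem~11]{BHMT}. In that case $2\pi j/K$ is within $\eps/2$ of $F(\psi)$.

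On a finite $\cX\subseteq\cS$, the difference of the two Gram matrices is $\frac1L\sum_kR_{kK/L}$, which has $\gamma\le C$. By Theorem~\ref{thm:conv} we can prepare $\tau_\psi$ with error $1/20$ using $T=\lceil1600C\rceil$ reflections.

The number $T$ does not depend on $\cX$. Take $\cX$ to be a finite $\delta$-net of $\cS$. Replacing an input by a net point within distance $\delta$ changes the output state by at most $(4T+1)\delta$. For small enough $\delta$ this is at most $1/20$, and $F$ changes by at most $\eps/2$. The circuit for $\cX$ therefore succeeds on all of $\cS$ with probability at least $8/\pi^2-1/10>2/3$.
\end{proof}

\section{Entropy estimation}\label{sec:upper}

We treat distributions and density operators together. In the classical case let $\cA$ be the space of real diagonal $n\times n$ matrices and put $d=1$. In the quantum case let $\cA$ be the real space of all Hermitian $n\times n$ matrices and put $d=n$. With the inner product $\Tr[AB]$, the space $\cA$ has an orthonormal basis $(E_k)$ such that
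\begin{equation}\label{eq:basis}
\sum_kE_k^2=dI .
\end{equation}
Indeed, take the matrices $\ket i\bra i$, and in the quantum case add $(\ket i\bra j+\ket j\bra i)/\sqrt2$ and $\ii(\ket i\bra j-\ket j\bra i)/\sqrt2$ for $i<j$.

Let $\cX$ be a finite set of purifications of states in $\cA$ of rank at most $r$. For each of them fix a spectral decomposition of the reduced state into $n$ rank-one projectors in $\cA$, including the zero eigenvalues. We write these decompositions for $\psi$ and $\varphi$ as
\[
\rho=\sum_{i=1}^np_iP_i,\qquad\sigma=\sum_{j=1}^nq_jQ_j .
\]
The numbers $\Tr[P_iQ_j]$ form a doubly stochastic matrix. Operators on $\C^n$ act on $\cH$ through its second factor.

\subsection{A Gaussian kernel for density operators}

For $x\ge0$ define a vector $a_x$ in the real Hilbert space $L^2(0,\infty)$ by $a_x(u)=\sqrt2\,xe^{-ux}$. With the convention $0/0=0$,
\begin{equation}\label{eq:features}
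\langle a_x,a_y\rangle=\frac{2xy}{x+y},\qquad\|a_x\|^2=x,\qquad\|a_x-a_y\|^2=\frac{(x-y)^2}{x+y}.
\end{equation}
Put $J_\psi=\sum_ia_{p_i}\otimes P_i\in L^2(0,\infty)\otimes\cA$. Double stochasticity gives
\begin{equation}\label{eq:D}
D(\psi,\varphi):=\|J_\psi-J_\varphi\|^2=\sum_{i,j}\frac{(q_j-p_i)^2}{p_i+q_j}\Tr[P_iQ_j].
\end{equation}
For $\kappa\ge0$ let
\[
G_\kappa(\psi,\varphi)=\langle\psi|\varphi\rangle\,e^{-\kappa D(\psi,\varphi)/2}.
\]
The next lemma is the main step of the upper bounds.

\begin{lemma}\label{lem:key}
Let $m\colon[0,1]^2\to\R$ be symmetric or antisymmetric. Suppose that for each $y\in(0,1]$ there is $g_y\in L^2(0,\infty)$ such that
\begin{equation}\label{eq:rep}
m(x,y)=m(y,y)+\langle g_y,a_x-a_y\rangle\qquad\text{for all }x\in[0,1].
\end{equation}
Let $M(\psi,\varphi)=\sum_{i,j}(q_j-p_i)\,m(p_i,q_j)\Tr[P_iQ_j]$. Then for every $\kappa>0$,
\[
\gamma(G_\kappa M)\le2\max_{\varphi\in\cX}\Bigg(\sum_{j:\,q_j>0}q_j\Big(m(q_j,q_j)^2+\frac d\kappa\|g_{q_j}\|^2\Big)\Bigg)^{1/2}.
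\]
\end{lemma}

\begin{proof}
Let $X_{\psi\varphi}=\sum_{i,j}m(p_i,q_j)P_iQ_j$. Then $M(\psi,\varphi)=\Tr[X_{\psi\varphi}(\sigma-\rho)]$ and $X_{\varphi\psi}^\dagger=\pm X_{\psi\varphi}$, where the sign is the symmetry of $m$. Expanding $\Delta_{\psi\varphi}$ shows that for every operator $X$ on $\C^n$,
\[
\bra\psi\Delta_{\psi\varphi}X\ket\varphi+\bra\psi X\Delta_{\psi\varphi}\ket\varphi
=\langle\psi|\varphi\rangle\big(\bra\varphi X\ket\varphi-\bra\psi X\ket\psi\big)
=\langle\psi|\varphi\rangle\Tr[X(\sigma-\rho)] .
\]
Hence $G_\kappa M=N\mp N^\dagger$, where
\[
N(\psi,\varphi)=e^{-\kappa D(\psi,\varphi)/2}\,\bra\psi\Delta_{\psi\varphi}X_{\psi\varphi}\ket\varphi .
\]
By (a) and (b), $\gamma(G_\kappa M)\le2\gamma(N)$. It remains to factorize $N$.

Only finitely many eigenvalues occur for inputs in $\cX$. Let $\mathcal F\subset L^2(0,\infty)$ be a finite-dimensional subspace containing the corresponding vectors $a_x$ and $g_y$. For $Y\in\mathcal F\otimes\cA$ and $g\in\mathcal F$, define $Y[g]\in\cA$ by extending $(a\otimes A)[g]=\langle g,a\rangle A$ linearly. Abbreviate $m_j=m(q_j,q_j)$.

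We have $J_\psi[g]=\sum_i\langle g,a_{p_i}\rangle P_i$ and $J_\varphi[g]Q_j=\langle g,a_{q_j}\rangle Q_j$. Also $Q_j\ket\varphi=0$ when $q_j=0$. Thus \eqref{eq:rep} gives
\begin{equation}\label{eq:Xphi}
X_{\psi\varphi}\ket\varphi=\sum_{j:\,q_j>0}\Big(m_jI+(J_\psi-J_\varphi)[g_{q_j}]\Big)Q_j\ket\varphi .
\end{equation}

Let $Z$ be a standard Gaussian vector in the Euclidean space $\mathcal F\otimes\cA$, and put $\chi_\psi=e^{\ii\sqrt\kappa\langle Z,J_\psi\rangle}$. For every $Y$ we have $\E\,e^{\ii\langle Z,Y\rangle}=e^{-\|Y\|^2/2}$ and $\E\,Ze^{\ii\langle Z,Y\rangle}=\ii Ye^{-\|Y\|^2/2}$. Taking $Y=\sqrt\kappa(J_\varphi-J_\psi)$ yields
\begin{equation}\label{eq:gauss}
\E\big[\overline{\chi_\psi}\chi_\varphi\big]=e^{-\kappa D(\psi,\varphi)/2},\qquad
\E\Big[\frac{\ii Z}{\sqrt\kappa}\,\overline{\chi_\psi}\chi_\varphi\Big]=(J_\psi-J_\varphi)\,e^{-\kappa D(\psi,\varphi)/2}.
\end{equation}
Let $\cW$ be the space of square-integrable complex functions of $Z$, and define vectors in $\cH\otimes\cW$ by
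\[
u_\psi=\chi_\psi\ket\psi,\qquad
v_\varphi=\chi_\varphi\sum_{j:\,q_j>0}\Big(m_jI+\frac{\ii}{\sqrt\kappa}Z[g_{q_j}]\Big)Q_j\ket\varphi .
\]
Each depends on one input only. By \eqref{eq:Xphi} and \eqref{eq:gauss}, $N(\psi,\varphi)=\langle u_\psi,(\Delta_{\psi\varphi}\otimes I)v_\varphi\rangle$.

Clearly $\|u_\psi\|=1$. The matrices $Z[g]$ are Hermitian with mean zero, and \eqref{eq:basis} gives $\E\,Z[g]Z[g']=d\langle g,g'\rangle I$. Summing over indices with positive eigenvalues, we get
\[
\|v_\varphi\|^2=\sum_{j,k}\Big(m_jm_k+\frac d\kappa\langle g_{q_j},g_{q_k}\rangle\Big)\bra\varphi Q_jQ_k\ket\varphi
=\sum_{j}q_j\Big(m_j^2+\frac d\kappa\|g_{q_j}\|^2\Big).\qedhere
\]
\end{proof}

We first apply the lemma to $D$ itself, to bound the cost of creating the kernel.

\begin{lemma}\label{lem:create}
For every $\kappa>0$ we have $\gamma(G_0-G_\kappa)\le2\sqrt{dr\kappa}$.
\end{lemma}

\begin{proof}
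The function $m(x,y)=(y-x)/(x+y)$ is antisymmetric and vanishes for $x=y$. By \eqref{eq:features} it satisfies \eqref{eq:rep} with $g_y=-a_y/y$, and $y\|g_y\|^2=1$. By \eqref{eq:D} the associated matrix $M$ is $D$. Lemma~\ref{lem:key} therefore gives $\gamma(G_sD)\le2\sqrt{dr/s}$ for all $s>0$. Since $G_0-G_\kappa=\frac12\int_0^\kappa G_sD\,\mathrm ds$, property (a) gives
\[
\gamma(G_0-G_\kappa)\le\int_0^\kappa\sqrt{dr/s}\;\mathrm ds=2\sqrt{dr\kappa}.\qedhere
\]
\end{proof}

\subsection{An estimator for spectral sums}

For $W>0$ and a measurable weight $w\colon(0,\infty)\to[0,W]$, define
\begin{equation}\label{eq:fw}
f_w(x)=\int_0^\infty\Big(\frac{x}{s+x}-\frac{x}{s+1}\Big)w(s)\,\mathrm ds,\qquad x\in[0,1].
\end{equation}
The weight $w\equiv1$ gives $-x\log x$. In general $f_w$ is differentiable on $(0,1]$ and $0\le f_w(x)\le-Wx\log x$, so $f_w$ is continuous on $[0,1]$.

\begin{theorem}\label{thm:general}
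Suppose we have purified query-access to a state $\rho\in\cA$ of rank at most $r$ whose eigenvalues satisfy $\sum_{i:\,p_i>0}p_if_w'(p_i)^2\le\Lambda^2$, where $r$ and $\Lambda$ are known. Then for every $\eps>0$ we can estimate $\Tr f_w(\rho)$ within $\eps$ using
\[
O\Bigg(1+\sqrt{\frac{drW}{\eps}}+\frac\Lambda\eps\Bigg)
\]
queries. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $\cX$ be a finite set of allowed inputs and let $F(\psi)=\Tr f_w(\rho)$. Put $m(0,0)=0$, and for $(x,y)\ne(0,0)$ put
\[
m(x,y)=\int_0^\infty\Big(\frac{s}{(s+x)(s+y)}-\frac1{s+1}\Big)w(s)\,\mathrm ds .
\]
The integral converges absolutely and $m$ is symmetric. Moreover $(y-x)m(x,y)=f_w(y)-f_w(x)$, and $m(y,y)=f_w'(y)$ for $y>0$. By double stochasticity, the matrix $M$ of Lemma~\ref{lem:key} is $M(\psi,\varphi)=F(\varphi)-F(\psi)$.

By \eqref{eq:features} we have $\frac s{s+x}=1-\frac{\langle a_s,a_x\rangle}{2s}$. So \eqref{eq:rep} holds with
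\[
g_y=-\int_0^\infty\frac{w(s)\,a_s}{2s(s+y)}\,\mathrm ds,\qquad
\|g_y\|\le\int_0^\infty\frac{W\,\mathrm ds}{2\sqrt s\,(s+y)}=\frac{\pi W}{2\sqrt y}.
\]
Lemma~\ref{lem:key} now gives
\begin{equation}\label{eq:rate}
\gamma(G_\kappa M)\le2\Lambda+\pi W\sqrt{dr/\kappa}.
\end{equation}

For $t>0$ we split the matrix $R_t=G_0(1-e^{\ii tM})$ of Lemma~\ref{lem:phase} as
\[
R_t=(G_0-G_\kappa)\;-\;\ii\int_0^tG_\kappa M\,e^{\ii sM}\,\mathrm ds\;-\;(G_0-G_\kappa)\,e^{\ii tM}.
\]
Each $e^{\ii sM}$ is the Gram matrix of the unit scalars $e^{\ii sF(\psi)}$. By (a), (c), Lemma~\ref{lem:create} and \eqref{eq:rate},
\[
\gamma(R_t)\le4\sqrt{dr\kappa}+2\Lambda t+\pi Wt\sqrt{dr/\kappa}.
\]
The choice $\kappa=Wt$ gives $\gamma(R_t)\le(4+\pi)\sqrt{drWt}+2\Lambda t$. This also holds for $t=0$, since $R_0=0$. Lemma~\ref{lem:phase} completes the proof.
\end{proof}

\subsection{Shannon entropy of classical distributions}

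\begin{theorem}\label{thm:shannon}
Let $0<\eps\le1$. Given purified query-access to a distribution $p$ on $[n]$, we can estimate $H(p)$ within $\eps$ using $O\big(\sqrt{n/\eps}+\log(n)/\eps\big)$ queries. If $p$ is known to have support size at most $r$, where $r\ge2$, then $n$ may be replaced by $r$.
\end{theorem}

\begin{proof}
Take $w\equiv1$ and $W=1$, so that $f_w'(x)^2=(1+\log x)^2\le1+\log^2x$ on $(0,1]$. In the sum $\sum_ip_i\log^2p_i$, the terms with $p_i\ge r^{-2}$ contribute at most $4\log^2r$. Each of the other nonzero terms is at most $3/r$, because $\sqrt x\log^2x\le3$ on $(0,1]$. Hence
\begin{equation}\label{eq:Lambda}
\sum_{i:\,p_i>0}p_if_w'(p_i)^2\le4+4\log^2r .
\end{equation}
Apply Theorem~\ref{thm:general} with $d=1$ and $\Lambda=O(\log r)$. Without a support promise, take $r=n$.
\end{proof}

\subsection{Von Neumann entropy of density operators}

\begin{theorem}\label{thm:vn}
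Let $0<\eps\le1$. Given purified query-access to $\rho\in\C^{n\times n}$, we can estimate $H(\rho)$ within $\eps$ using $O\big(n/\sqrt\eps+\log(n)/\eps\big)$ queries. If $\rho$ is known to have rank at most $r$, where $r\ge2$, then $O\big(\sqrt{nr/\eps}+\log(r)/\eps\big)$ queries suffice.
\end{theorem}

\begin{proof}
The bound \eqref{eq:Lambda} holds for the eigenvalues of $\rho$. Apply Theorem~\ref{thm:general} with $w\equiv1$ and $d=n$.
\end{proof}

Two known results show that this is nearly optimal for small $\eps$. First, estimating $H(\rho)$ from copies of $\rho$ requires $\Omega\big(\frac{n^2}{\eps\log^2(n)(1+\eps\log^2n)}+\frac{\log^2n}{\eps^2}\big)$ copies (\citealp{Wang}; see \citealp[Theorem~1.1]{CGW}). Second, a $T$-query algorithm that is correct for every purification can be simulated, up to a small constant error, with $O(T^2)$ copies \citep[Theorem~1.5]{TWZ}. Together they give the query lower bound
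\begin{equation}\label{eq:vnlower}
\Omega\Bigg(\frac{n}{\sqrt\eps\,\log(n)\sqrt{1+\eps\log^2n}}+\frac{\log n}\eps\Bigg).
\end{equation}
So Theorem~\ref{thm:vn} is optimal up to a factor $O(\log^2n)$, and up to a constant factor when $\eps\le(\log(n)/n)^2$.

\section{A matching lower bound for the Shannon entropy}\label{sec:lower}

The proof uses the following pair of distributions, which we construct in Appendix~\ref{app:priors}.

\begin{lemma}\label{lem:priors}
There are probability distributions $\mu_+,\mu_-$ on $\R$ with finite fourth moments such that $\E_+e^{\ii\omega z}=\E_-e^{\ii\omega z}$ for all $\omega\in[-1,1]$, and
\[
\lambda:=\E_+[z^2\log z^2]-\E_-[z^2\log z^2]>0 .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that the following holds. Let $n\ge2$ and $0<\eps\le\eps_0$, and let $S$ be sufficiently large in terms of $n$ and $\eps$. Then estimating the Shannon entropy within $\eps$ with discrete query-access to $y\in[n]^S$ requires $\Omega\big(\sqrt{n/\eps}+\log(n)/\eps\big)$ queries. Consequently the same bound holds with purified query-access.
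\end{theorem}

\begin{proof}
By taking the median of a constant number of runs, we may assume that a $T$-query algorithm succeeds with probability $0.99$. Given a distribution $p$, draw the entries of $y$ independently from $p$. For large $S$, the entropy represented by $y$ is within $\eps$ of $H(p)$ with probability at least $0.99$. This holds uniformly in $p$, by Chebyshev's inequality and the uniform continuity of $H$. So the output is within $2\eps$ of $H(p)$ with probability at least $0.98$.

For a fixed threshold, let $A(p)$ be the probability that the output exceeds it. For fixed $y$, this probability is a polynomial of degree at most $2T$ in the indicators of the events $y_s=i$ \citep{BBCMW}. The expectation of a monomial in these indicators is zero or a monomial in $p$ of no larger degree. Hence $A$ is a polynomial of degree at most $2T$ in $p$, with values in $[0,1]$ on distributions.

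\medskip\noindent\emph{The term $\log(n)/\eps$.}
Let $p(\vartheta)$ give mass $\cos^2\vartheta$ to one element and spread the rest uniformly over the others. For $\vartheta\in[\pi/12,\pi/6]$,
\[
\frac{\mathrm d}{\mathrm d\vartheta}H(p(\vartheta))=\sin(2\vartheta)\log\big((n-1)\cot^2\vartheta\big)\ge\tfrac12\log n .
\]
If $\eps_0\le0.01$, this interval contains two points at distance $10\eps/\log n$. Their entropies differ by at least $5\eps$. With the threshold halfway between the two entropies, the values of $A$ differ by at least $0.96$. On the other hand, $A(p(\vartheta))$ is a trigonometric polynomial of degree at most $4T$ that is bounded by $1$. By Bernstein's inequality its derivative is at most $4T$ in absolute value. Thus $T=\Omega(\log(n)/\eps)$.

\medskip\noindent\emph{The term $\sqrt{n/\eps}$.}
If $\eps<1/n$, then $\sqrt{n/\eps}<1/\eps$ and we are done. So assume $\eps\ge1/n$, which implies $n\ge1/\eps_0$. Put $\ell=n-1$ and $\theta=\sqrt{24\eps/(\lambda\ell)}$. By decreasing $\eps_0$ we can make $\theta$ smaller than any given constant.

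Choose a sign, draw $z_1,\dots,z_\ell$ independently from $\mu_\pm$, and define a distribution $p$ by
\[
x_i=\sin^2(\theta z_i),\qquad b_i=\prod_{j<i}(1-x_j),\qquad p_i=b_ix_i\ \ (i\le\ell),\qquad p_n=b_n .
\]
Each $p_i$ is a trigonometric polynomial of degree at most two in each angle $\theta z_j$. So $A(p)$ is a finite linear combination of products $\prod_je^{\ii k_j\theta z_j}$ with $|k_j|\le4T$. Independence and Lemma~\ref{lem:priors} give
\begin{equation}\label{eq:blind}
\E_+A(p)=\E_-A(p)\qquad\text{if }4T\theta\le1 .
\end{equation}
We show next that the entropies under the two priors are separated.

Let $h$ be the binary entropy function. The chain rule gives $H(p)=\sum_{i\le\ell}b_ih(x_i)$. Write $x=\sin^2(\theta z)$. For $\theta\le1/2$ the mean $\bar x=\E_\pm x=O(\theta^2)$ is the same under both priors, by Lemma~\ref{lem:priors}. Therefore
\begin{equation}\label{eq:mean}
\E_\pm H(p)=\E_\pm h(x)\sum_{i=0}^{\ell-1}(1-\bar x)^i .
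\end{equation}
Since $\ell\bar x=O(\eps)$, the sum is at least $\ell/2$ when $\eps_0$ is small.

Put $u=x/\theta^2\in[0,z^2]$. The power series of $-(1-x)\log(1-x)$ shows that
\begin{equation}\label{eq:h}
h(x)=x\log(e/\theta^2)-\theta^2u\log u-\zeta(x),\qquad\text{where }0\le\zeta(x)\le x^2\le\theta^4z^4 .
\end{equation}
The first term has the same mean under both priors. As $\theta\to0$ we have $u\to z^2$, and $|u\log u|\le1+z^4$. By dominated convergence, $\E_-h(x)-\E_+h(x)=(\lambda+o(1))\theta^2$. For small $\eps_0$ this is at least $\lambda\theta^2/2$, and \eqref{eq:mean} gives
\begin{equation}\label{eq:gap}
\E_-H(p)-\E_+H(p)\ge\lambda\ell\theta^2/4=6\eps .
\end{equation}

To bound the variance, let $H^{(i)}$ be the entropy obtained by replacing $x_i$ with $0$. Then $H(p)-H^{(i)}=b_i\big(h(x_i)-x_iH_{>i}\big)$, where $H_{>i}\in[0,\log n]$ is the entropy of the distribution built in the same way from $x_{i+1},\dots,x_\ell$. By \eqref{eq:h} and $-u\log u\le1$,
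\[
|H(p)-H^{(i)}|\le\theta^2\big(1+z_i^2\log(en/\theta^2)\big).
\]
Here $\log(en/\theta^2)=O(\log n)$, because $\eps\ge1/n$. Since $H^{(i)}$ does not depend on $z_i$, the Efron--Stein inequality gives
\[
\Var_\pm H(p)\le\sum_{i\le\ell}\E_\pm\big(H(p)-H^{(i)}\big)^2=O(\ell\theta^4\log^2n)=O\Big(\frac{\eps^2\log^2n}{n}\Big).
\]
As $n\ge1/\eps_0$, this is at most $\eps^2/100$ for small $\eps_0$.

By Chebyshev's inequality, under each prior the output is at distance less than $3\eps$ from $\E_\pm H(p)$ with probability at least $0.97$. Place the threshold halfway between the two means. By \eqref{eq:gap}, $\E_-A(p)\ge0.97$ and $\E_+A(p)\le0.03$. Now \eqref{eq:blind} forces $T>1/(4\theta)=\Omega(\sqrt{n/\eps})$.
\end{proof}

\section{Future work and open questions}\label{sec:open}

Three questions remain open.
\begin{itemize}
\item Can our query bounds be attained with a comparable number of gates? The circuit of Theorem~\ref{thm:conv} uses a unitary for which we know no efficient implementation.
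\item Does von Neumann entropy estimation require $\Omega(n/\sqrt\eps)$ queries? This would remove the logarithmic gap between Theorem~\ref{thm:vn} and \eqref{eq:vnlower}.
\item For states of rank $r$, can the term $\sqrt{nr/\eps}$ be replaced by $r/\sqrt\eps$?
\end{itemize}

\appendix

\section{The state conversion algorithm}\label{app:conv}

We prove Theorem~\ref{thm:conv} following \citet{BY}. Identity operators on $\cW$ are omitted.

Put $B_{\psi\varphi}=I-O_\psi O_\varphi$, so that $\Delta_{\psi\varphi}=\frac12O_\psi B_{\psi\varphi}$. Choose a factorization of $M$ in which all squared norms are at most $2C$. Absorbing $O_\psi$ and the factor $\frac12$ into the vectors, we obtain
\[
M(\psi,\varphi)=\langle u_\psi,B_{\psi\varphi}v_\varphi\rangle,\qquad\|u_\psi\|^2,\|v_\varphi\|^2\le C .
\]
Since $\cX$ is finite and $\cH$ is finite-dimensional, we may take $\cW$ finite-dimensional. The matrix $M$ is Hermitian and $B_{\varphi\psi}^\dagger=B_{\psi\varphi}$, so also $M(\psi,\varphi)=\langle v_\psi,B_{\psi\varphi}u_\varphi\rangle$. Define
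\[
c_\psi=\tfrac12(u_\psi+v_\psi)\oplus\tfrac12O_\psi(u_\psi-v_\psi)\ \in\ \mathcal L:=\cH\otimes(\cW\oplus\cW).
\]
Then $\|c_\psi\|^2\le C$. Because $O_\psi B_{\psi\varphi}O_\varphi=-B_{\psi\varphi}$, we have $\langle c_\psi,B_{\psi\varphi}c_\varphi\rangle=M(\psi,\varphi)$. This says that the families $\xi_\psi\oplus O_\psi c_\psi$ and $\tau_\psi\oplus c_\psi$ have the same Gram matrix. Hence a unitary $V$ on $\cK\oplus\mathcal L$, independent of $\psi$, maps the first family to the second.

Let $T=\lceil4C/\eta^2\rceil$ and work in $(\C^T\otimes\cK)\oplus\mathcal L$. In round $k=1,\dots,T$, apply $O_\psi$ to $\mathcal L$, and then apply $V$ to $(\ket k\otimes\cK)\oplus\mathcal L$. Together the rounds map
\[
\frac1{\sqrt T}\Big(\sum_k\ket k\otimes\xi_\psi\Big)\oplus\frac{c_\psi}{\sqrt T}
\qquad\text{to}\qquad
\frac1{\sqrt T}\Big(\sum_k\ket k\otimes\tau_\psi\Big)\oplus\frac{c_\psi}{\sqrt T}.
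\]
Omitting $c_\psi/\sqrt T$ from both the input and the target causes an error of at most $2\sqrt{C/T}\le\eta$. \qed

\section{The priors used in the lower bound}\label{app:priors}

We prove Lemma~\ref{lem:priors}. Let $\mu$ be the probability density proportional to $(\sin(z/8)/z)^8$. It has a finite fourth moment. Its characteristic function $\hat\mu$ is a positive multiple of the eightfold convolution of the indicator of $[-\frac18,\frac18]$. So $\hat\mu$ is continuous, nonnegative, and zero outside $(-1,1)$.

Let $\mu_\pm(z)=(1\pm\cos2z)\mu(z)\ge0$. Then
\[
\hat\mu_\pm(\omega)=\hat\mu(\omega)\pm\tfrac12\big(\hat\mu(\omega-2)+\hat\mu(\omega+2)\big),
\]
which equals $\hat\mu(\omega)$ on $[-1,1]$. In particular $\mu_+$ and $\mu_-$ are probability densities with the same second moment, and their fourth moments are finite.

Frullani's formula for the function $(\cos\omega-1)/\omega^2$, whose limits at $0$ and $\infty$ are $-\frac12$ and $0$, gives
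\[
z^2\log z^2=4\int_0^\infty\frac{\cos(\omega z)-1-z^2(\cos\omega-1)}{\omega^3}\,\mathrm d\omega .
\]
The absolute value of the integrand is at most $(z^4+z^2)\omega/24$ for $\omega\le1$, and at most $2(1+z^2)/\omega^3$ for $\omega\ge1$. So we may take expectations under the integral. The second moments cancel, which leaves
\[
\lambda=4\int_0^\infty\frac{\hat\mu_+(\omega)-\hat\mu_-(\omega)}{\omega^3}\,\mathrm d\omega
=4\int_1^3\frac{\hat\mu(\omega-2)}{\omega^3}\,\mathrm d\omega>0 .
\]
This proves the lemma. \qed

\section{A corollary for Tsallis entropy}\label{app:tsallis}

\begin{corollary}\label{cor:tsallis}
Fix $\alpha\in(0,1)$ and let $0<\eps\le1$. With purified query-access, the Tsallis entropy $(\Tr\rho^\alpha-1)/(1-\alpha)$ can be estimated within $\eps$ using
\[
O\Big(\sqrt d\,(n/\eps)^{1/(2\alpha)}+n^{1-\alpha}/\eps\Big)
\]
queries, where $d=1$ for distributions and $d=n$ for density operators. The constant depends only on $\alpha$.
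\end{corollary}

\begin{proof}
It suffices to estimate $\Tr\rho^\alpha$ within $2\delta$, where $\delta=(1-\alpha)\eps/2$. We use the standard formula
\[
x^\alpha=c_\alpha\int_0^\infty\frac x{s+x}\,s^{\alpha-1}\,\mathrm ds,\qquad c_\alpha=\frac{\sin\pi\alpha}\pi\le\min\{\alpha,1-\alpha\}.
\]
Let $s_0=(\delta/n)^{1/\alpha}$. Let $w(s)=c_\alpha s^{\alpha-1}$ for $s\ge s_0$ and $w(s)=0$ otherwise, and put $f(x)=\int_0^\infty\frac x{s+x}w(s)\,\mathrm ds$. Then $0\le x^\alpha-f(x)\le s_0^\alpha$, so $\Tr f(\rho)$ is within $\delta$ of $\Tr\rho^\alpha$. By \eqref{eq:fw} we have $f_w(x)=f(x)-f(1)x$, so it is enough to estimate $\Tr f_w(\rho)$ within $\delta$.

We apply Theorem~\ref{thm:general} with $r=n$ and $W=s_0^{\alpha-1}$. This gives $\sqrt{dnW/\delta}=\sqrt{d/s_0}$, which is the first term of the claimed bound.

Differentiating under the integral shows that $0\le f'(x)\le\max\{x,s_0\}^{\alpha-1}$. Since $0\le f(1)\le1$, the same upper bound holds for $|f_w'(x)|$ on $(0,1]$. If $\alpha\ge1/2$, then $\sum_{i:\,p_i>0}p_i^{2\alpha-1}\le n^{2-2\alpha}$, so we can take $\Lambda=n^{1-\alpha}$. If $\alpha<1/2$, we can take $\Lambda^2=ns_0^{2\alpha-1}$, and then $\Lambda/\delta\le s_0^{-1/2}$ is absorbed by the first term.
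\end{proof}

For distributions, this matches up to logarithmic factors the lower bounds recorded by \citet[Table~1]{GXL}, for every $\alpha\in(0,1)$.

\end{document}
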